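# The Exact Price of Residual Bootstrap Exploration in Gaussian Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual bootstrap exploration (`ReBoot`; Wang et al., 2020) perturbs each sample mean by a randomly weighted average of residuals and by an artificial noise. We determine the smallest regret that this design allows in Gaussian bandits with unit variance. For every law of the bootstrap weights and every vanishing artificial noise, a uniformly good policy has regret at least $(1-o(1))\sum_k \Delta_k\log T/J(\Delta_k)$ on every instance. The function $J$ is explicit and lies strictly below the Lai–Robbins rate $\Delta^2/2$ at every gap. One policy with Rademacher weights attains the bound on all instances. For `ReBoot` itself, we find the optimal constant over all weight laws, which is between three and four times the Lai–Robbins constant. With Gaussian weights and tuning parameter $\sigma_a$, `ReBoot` has logarithmic regret exactly when $\sigma_a\ge\sqrt{3/2}$, and it then pays the factor $1+2\sigma_a^2$.

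## 1. Introduction

A bandit algorithm must sample apparently inferior arms often enough to discover its own mistakes, and each such sample may cost reward. For Gaussian rewards with unit variance, the right balance is known. A policy that learns on every instance has regret at least $(1-o(1))\sum_k 2\log T/\Delta_k$ (Lai & Robbins, 1985), and Thompson sampling attains this value (Korda et al., 2013).

Bootstrap exploration replaces the posterior by resampling. Wang, Yu, Hao and Cheng (2020) proposed `ReBoot`, which multiplies the residuals of each arm, and two pseudo residuals, by i.i.d. weights of mean zero and variance one. They proved logarithmic regret for Gaussian weights when the scale $\sigma_a$ of the pseudo residuals exceeds $1.5$. At their choice $\sigma_a=1.7$, the bound is more than 1300 times the Lai–Robbins value. This loss could come from the analysis, from the tuning, or from the use of residuals itself, which raises the following question:

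> *If the weights and the artificial noise are chosen as well as possible, how small can the regret of a residual bootstrap be?*

We answer it exactly, instance by instance. Most of the loss can be removed, but a positive part remains at every gap. It arises because the optimal arm may have unusually small residuals, while a suboptimal arm typically has ordinary ones.

**Our contributions:**

- We prove a lower bound for all weight laws and all vanishing data-independent noises, even when the best of many resamples may be used. It strictly exceeds the Lai–Robbins bound on every instance with a suboptimal arm (Theorem 1).
- We construct one policy in this class that attains the bound on every instance (Theorem 2).
- For the pseudo residuals of `ReBoot`, we find the optimal constant over all weight laws. For Gaussian weights we find the sharp threshold on $\sigma_a$ and the exact regret constant (Theorem 3 and Corollary 1).

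**Related Works.** Known lower bounds for bootstrap exploration show that particular schemes with too little artificial noise have linear or nearly linear regret (Vaswani et al., 2018; Kveton et al., 2019; Wan et al., 2023). The repaired schemes of Kveton et al. (2019), Wang et al. (2020) and Wan et al. (2023) have logarithmic regret, without matching constants. Wu et al. (2022) extend `ReBoot` to linear bandits. We know of no earlier bound that separates all tunings of the residual bootstrap from the Lai–Robbins constant.

Other resampling methods can be asymptotically optimal. Examples are Dirichlet reweighting for bounded rewards (Riou & Honda, 2020) and subsampling duels for exponential families (Chan, 2020; Baudry et al., 2020).

Our proofs use several earlier ideas. Honda & Takemura (2014) obtain lower bounds from the waiting time of an unlucky optimal arm, and Fan & Glynn (2021) change the law of that arm to show polynomial regret under misspecification. Our upper bounds start from the decomposition of Agrawal & Goyal (2013) and Kveton et al. (2019); see also Baudry et al. (2023). Large deviations of sums with fixed Gaussian coefficients were studied by Gantert et al. (2016).

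**Notations.** $Z$ is a standard Gaussian variable, with law $N$, density $\phi$ and distribution function $\Phi$. We write $m=E|Z|=\sqrt{2/\pi}$ and $\ell(u)=E\log\cosh(uZ)$. $\mathrm{KL}(G)$ is the Kullback–Leibler divergence $\mathrm{KL}(G\|N)$. When the sample size is $s$, we write $n=s+2$.

## 2. Residual Bootstrap Exploration with a General Aid

Section 2.1 defines the class of policies, Section 2.2 introduces the rate $J$, and Section 2.3 gives the optimal policy.

**Problem setup.** There are $K\ge2$ arms. Arm $k$ has i.i.d. rewards $Y_{k,1},Y_{k,2},\dots\sim N(\mu_k,1)$, and $\mu_1$ is a largest mean. Let $\Delta_k=\mu_1-\mu_k$, and let $T_{k,t}$ be the number of pulls of arm $k$ in the first $t$ rounds. The regret is
$$R(T)=\sum_{k}\Delta_k\,E[T_{k,T}].$$
All sums over arms are restricted to $\Delta_k>0$. A policy is *uniformly good* if $R(T)=o(T^\epsilon)$ for every $\epsilon>0$ on every such bandit.

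### 2.1 Residual bootstrap policies

A *residual bootstrap policy* pulls each arm once and afterwards pulls an arm of largest index. For an arm with rewards $Y_1,\dots,Y_s$, the index is drawn afresh in each round:

1. Compute the average $\bar Y_s$ and the residuals $e_i=Y_i-\bar Y_s$.
2. Draw an *exploration aid* $(\xi_s,M_s)\in\mathbb R\times\mathbb N$ from a law that depends only on $s$.
3. Draw i.i.d. weights $w_{ij}$ from a fixed law with mean zero and variance one, and form the resamples $B_{s,j}=n^{-1}\sum_{i=1}^s w_{ij}e_i$.
4. Return $\bar Y_s+\zeta_s$, where $\zeta_s=\xi_s+\max_{j\le M_s}B_{s,j}$.

All these draws are independent. The aid must vanish, in the sense that for some constant $M_0$ and every $\epsilon>0$,
$$1\le M_s\le M_02^s,\qquad \sum_{s\ge1}P\big(|\xi_s|>\epsilon\ \text{ or }\ M_s>M_0\big)<\infty. \tag{1}$$
No other condition is placed on the weights or the aid.

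`ReBoot` is the case
$$M_s=1,\qquad \xi_s=\sigma_a(w-w')/\sqrt{s+2}, \tag{2}$$
where $w,w'$ are two further weights. It satisfies (1) because the weights have finite variance.

### 2.2 The cost of residuals

We first explain the rate informally. With Rademacher weights, the log moment generating function of $nB_{s,1}$ at $a$ is $\sum_i f(e_i)$, where $f(x)=\log\cosh(ax)$. For a typical suboptimal arm this is about $sEf(Z)$.

The expected waiting time of the optimal arm is the average of a *reciprocal* probability. It is therefore governed by $-s\log Ee^{-f(Z)}$, which is smaller by Jensen's inequality. Thus an aid that suffices for the optimal arm explores the other arms too much.

A second parameter accounts for the largest possible resample, $n^{-1}\sum_i|e_i|$. For $a,b\ge0$, define
$$f_{a,b}(x)=\log\cosh(ax)+b|x|,\qquad \Gamma(a,b)=Ef_{a,b}(Z)+\log Ee^{-f_{a,b}(Z)},$$
and
$$\boxed{\,J(\Delta)=\max_{a,b\ge0}\Big\{(a+b)\Delta-\tfrac12(a+b)^2-\Gamma(a,b)\Big\}.\,} \tag{3}$$
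We have $\Gamma>0$ away from the origin and $\Gamma(a,0)\le a^2/2$. Hence the maximum is attained, and
$$0<J(\Delta)<\Delta^2/2\qquad\text{for every }\Delta>0.$$
The function $J$ is convex, hence continuous. Lemma 4 shows that every maximizer has $a>0$ and $a+b<\Delta$.

### 2.3 Algorithm `SignBoot`

The best aid depends on the unknown gap. However, a single sample size at which an arm is rarely chosen is enough to stop that arm. We can therefore tune different sample sizes to different gaps.

Fix a list $q_0,q_1,\dots$ of the positive rationals with $q_j\le j+1$. `SignBoot` is the residual bootstrap policy with Rademacher weights and the following aid.

> **Algorithm 1: the aid of `SignBoot` at sample size $s$**
>
> 1. Let $2^j$ be the largest power of two dividing $s$. Set the *target* $q=q_j$, and let $(a,b)$ be a fixed maximizer in (3) for $\Delta=q$.
> 2. Set $z_1=q-(J(q)+\ell(a))/a$ and $z_2=q-m$.
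> 3. Choose one of three branches.
>    - **Exponential**, with probability $1/(4s^2)$: $\xi_s=z_1+\mathcal E/(na)$ with $\mathcal E\sim\mathrm{Exp}(1)$, and $M_s=1$.
>    - **Shift**, with probability $1/(4s^2)$: $\xi_s=z_2$. Set $M_s=2^s$ if $b>0$ and $q<2$, and $M_s=1$ otherwise.
>    - **Plain**, with the remaining probability: $\xi_s=0$ and $M_s=1$.

Condition (1) holds with $M_0=1$. The policy is built to show that our lower bound is sharp, and we make no claim about its performance at short horizons.

## 3. Regret Analysis

### 3.1 The optimal regret of the residual bootstrap

**Theorem 1.** *Every uniformly good residual bootstrap policy satisfies, on every Gaussian bandit,*
$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ \ge\ \sum_k\frac{\Delta_k}{J(\Delta_k)}.$$
*Each term is strictly larger than the Lai–Robbins term $2/\Delta_k$.*

**Theorem 2.** *On every Gaussian bandit, `SignBoot` satisfies*
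$$\lim_{T\to\infty}\frac{R(T)}{\log T}=\sum_k\frac{\Delta_k}{J(\Delta_k)}. \tag{4}$$
*Moreover, there is $\Delta_0\in(0,2)$ with the following property. If the targets are restricted to the rationals in $(0,\Delta_0]\cup[2,\infty)$, then `SignBoot` always has $M_s=1$, has logarithmic regret, and satisfies (4) whenever no gap lies in $(\Delta_0,2]$.*

*Proof.* See Appendices A.1 and A.2. Section 3.3 gives an outline. ∎

**Remark 1.** For small gaps the maximizer has $b=0$ (Lemma 4), and $\Gamma(a,0)=a^4/4+O(a^6)$. Hence $J(\Delta)=\Delta^2/2-\Delta^4/4+O(\Delta^6)$. To this order, $J$ agrees with $\frac12\log(1+\Delta^2)$, the optimal rate for *unknown* variances (Honda & Takemura, 2014). So the residual bootstrap pays for estimating the variance even when its aid is tuned to the true one.

**Remark 2.** Independence of the weights is essential. If all weights equal one random sign, then $B_{s,j}=0$, and the aid $\xi_s\sim N(0,1/s)$ gives Thompson sampling. Theorem 1 also makes no claim about weight laws that vary with $s$, or about aids that depend on the data or violate (1).

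### 3.2 Discussion on choosing the weights and $\sigma_a$ in `ReBoot`

The aid (2) is much more costly than the optimal one. Define
$$J_{\rm RB}(\Delta)=\max_{u\ge0}\big\{u\Delta-\tfrac32u^2-\ell(u)\big\}.$$
Since $0<\ell(u)<u^2/2$ for $u>0$, we have $\Delta^2/8<J_{\rm RB}(\Delta)<\Delta^2/6$.

**Theorem 3.**

*(a) For any weight law and any $\sigma_a$, if `ReBoot` is uniformly good, then on every Gaussian bandit*
$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge\sum_k\frac{\Delta_k}{J_{\rm RB}(\Delta_k)}.$$

*(b) Let the weights have the law of $\sqrt{1-\rho^2}\,\varepsilon+\rho Z$, where $\rho\in(0,1]$ and $\varepsilon$ is an independent Rademacher sign. Let $\sigma_a>0$ and $v=2\rho^2\sigma_a^2$. If $v<3$, then $R(T)\ge T^{1-v/3-o(1)}$ on every two-armed Gaussian bandit with distinct means. If $v\ge3$, then on every Gaussian bandit*
$$\lim_{T\to\infty}\frac{R(T)}{\log T}=\sum_k\frac{\Delta_k}{J_{\rho,v}(\Delta_k)},$$
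*where*
$$J_{\rho,v}(\Delta)=\max_{u\ge0}\Big\{u\Delta-\frac{v+\rho^2}{2}u^2-\ell\big(\sqrt{1-\rho^2}\,u\big)\Big\}.$$

*Proof.* See Appendix A.3. ∎

Taking $v=3$ and $\rho\to0$ shows that the constant in (a) is the exact infimum on every instance. Taking $\rho=1$ gives the following.

**Corollary 1.** *With Gaussian weights, `ReBoot` has logarithmic regret on all Gaussian bandits if and only if $\sigma_a\ge\sqrt{3/2}$. In that case*
$$\lim_{T\to\infty}\frac{R(T)}{\log T}=(1+2\sigma_a^2)\sum_k\frac{2}{\Delta_k}.$$

**Compare to Wang et al. (2020).** Their sufficient condition $\sigma_a>1.5$ is replaced by the sharp threshold $\sqrt{3/2}\approx1.22$. At $\sigma_a=1.7$, the true factor over Lai–Robbins is $6.78$. At the threshold it is $4$. No weight law improves on $4$ uniformly over the gaps, because $J_{\rm RB}(\Delta)\sim\Delta^2/8$ as $\Delta\to0$.

### 3.3 Proof Scheme

**Roadmap of the lower bound.** Suppose that the first $s$ rewards of the optimal arm have an average that is $y$ too low and residuals that follow a law $G$. This has probability about $\exp(-s(y^2/2+\mathrm{KL}(G)))$. A uniformly good policy must make up the deficit with at least this probability (Lemmas 1 and 2).

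We choose $G\propto e^{-f_{a,b}}\phi$, which is more concentrated than $N$. At every deviation level, Gaussian residuals let a resample go a further distance $d$ at an extra cost of at most $e^{-s\delta}$. This holds for all weight laws, because Rademacher weights are extremal (Lemmas 4 and 5). As the comparison holds at every level, it survives averaging over any aid. A suboptimal arm with gap $y+d$ therefore wins with probability at least about $\exp(-s(y^2/2+\mathrm{KL}(G)+\delta))$, and our choices make this $e^{-sJ}$.

**Roadmap of the upper bound.** For every target, the exponential and shift branches together give the optimal arm enough exploration (Lemma 7). A suboptimal arm is stopped at the sample sizes whose target lies just below its gap. These sizes contain an arithmetic progression, so the other sizes add only a constant to the regret (Lemma 6).

## 4. Comparison of the Constants

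Table 1 lists the asymptotic regret of one arm divided by the Lai–Robbins value. The limits follow from $\ell(u)\sim u^2/2$ at zero, $\ell(u)\le mu$, Remark 1, and $\Gamma(0,b)\le mb$.

*Table 1. Factor over the Lai–Robbins constant.*

| Policy | $\Delta\to0$ | Supremum over $\Delta$ | $\Delta\to\infty$ |
|---|---|---|---|
| `ReBoot`, Gaussian weights, $\sigma_a=1.5$ | 5.5 | 5.5 | 5.5 |
| `ReBoot`, Gaussian weights, best $\sigma_a$ | 4 | 4 | 4 |
| `ReBoot`, infimum over weights and $\sigma_a$ | 4 | 4 | 3 |
| Best residual bootstrap policy | 1 | about 1.18 | 1 |
| Thompson sampling | 1 | 1 | 1 |

The entry 1.18 is a quadrature estimate, reached near $\Delta=2.5$, where $J\approx2.65$. No proof uses it.

We ran no simulations. At $T=20{,}000$, Baudry et al. (2020) report that `ReBoot` with $\sigma_a=1.5$ has about 3.8 times the regret of Thompson sampling on three Gaussian instances. Theorem 3 shows that, asymptotically, no uniformly good tuning brings this factor down to three.

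## 5. Conclusion

The residual bootstrap has its own asymptotic regret bound in Gaussian bandits, in which the Kullback–Leibler divergence is replaced by the strictly smaller rate $J$. The bound holds for every weight law and every vanishing aid, and Rademacher weights attain it. For policies limited to one resample per arm and round, we have proved the bound sharp for gaps outside $(\Delta_0,2]$. Their exact constant inside that interval remains open.

---

# Supplement to "The Exact Price of Residual Bootstrap Exploration in Gaussian Bandits"

Appendix A proves the theorems from the technical lemmas of Appendix B. Appendix C contains the cited results and two supporting lemmas.

## A. Proofs of the Theorems

**Step 0: Notation and preparation.** Given the residual vector $e=(e_1,\dots,e_s)$, put
$$p_s(x)=P(B_{s,1}>x\mid e),$$
$$\pi_s(x)=P(\zeta_s>x\mid e)=E\big[1-(1-p_s(x-\xi_s))^{M_s}\mid e\big]. \tag{5}$$
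A superscript $G$ means that $e$ comes from the first $s$ terms of an i.i.d. sequence $X_1,X_2,\dots\sim G$. The residuals of every arm correspond to $G=N$. Given its first $s$ rewards, the index of arm $k$ exceeds $\tau$ with probability
$$Q_{k,s}(\tau)=\pi_s(\tau-\bar Y_{k,s}).$$
Let $\kappa(x)=\log Ee^{xw}\in[0,\infty]$, where $w$ is a weight. For $X\sim G$, set
$$\Lambda_G(u)=E\kappa(uX),\qquad r_G(x)=\sup_{u\ge0}\{ux-\Lambda_G(u)\}.$$
If $\kappa$ is infinite somewhere, it is infinite on a half-line. So if $G$ has a positive density and $\Lambda_G(u)<\infty$ for some $u>0$, then $\kappa$ is finite everywhere.

### A.1 Proof of Theorem 1

Fix an arm $k$ with gap $\Delta>0$.

**Step 1: Heavy weights.** Suppose that $\Lambda_N(u)=\infty$ for all $u>0$. Then $r_N\equiv0$. By Lemma 9 and (1), almost surely
$$\pi^N_s(\Delta+1)\ge P(\xi_s>-1)\,p_s^N(\Delta+2)=e^{-o(s)}.$$
Lemma 3 gives $E[T_{k,T}]/\log T\to\infty$. From now on we assume that $\Lambda_N(u)<\infty$ for some $u>0$.

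**Step 2: Comparing two residual laws.** Let $G$ be symmetric, with a positive density and $\mathrm{KL}(G)<\infty$. Suppose that $d\in[0,\Delta)$ and $\delta\ge0$ satisfy
$$\Lambda_N(u)\ge\Lambda_G(u)+ud-\delta\qquad\text{for all }u\ge0. \tag{6}$$
We claim that
$$\liminf_{T\to\infty}\frac{E[T_{k,T}]}{\log T}\ge\frac1{(\Delta-d)^2/2+\mathrm{KL}(G)+\delta}. \tag{7}$$

By (6), $r_N(x+d)\le r_G(x)+\delta$ for all $x$. Also $\Lambda_G(u)<\infty$ for some $u>0$, so $r_G(x)\to\infty$ as $x\to\infty$. Fix $\epsilon>0$, and put
$$y=\Delta-d+3\epsilon,\qquad \beta=y^2/2+\mathrm{KL}(G).$$
Choose an integer $j_0$ with $r_G(j_0\epsilon)>\beta+1+\log2$.

Fix a $G$-sequence and an $N$-sequence for which the almost sure statements of Lemmas 2 and 9 hold at the finitely many points used below. For all large $s$, every $x\in\mathbb R$ satisfies
$$p_s^G(x)\le2^{-s}e^{-s(\beta+1)}\quad\text{or}\quad p^G_s(x)\le e^{s(\delta+\epsilon)}p_s^N(x+d-2\epsilon). \tag{8}$$
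This follows from Lemma 9 in three cases.

- If $x\ge j_0\epsilon$, the first alternative holds.
- If $x\le0$, the second holds, because $p_s^N(x+d-2\epsilon)\ge p^N_s(d-\epsilon)$ and $r_N(d)\le r_G(0)+\delta=\delta$.
- If $j\epsilon\le x\le(j+1)\epsilon$ with $0\le j<j_0$, then $p^G_s(x)\le p_s^G(j\epsilon)$ and $p_s^N(x+d-2\epsilon)\ge p_s^N(j\epsilon+d-\epsilon)$. The first alternative holds when $r_G(j\epsilon)=\infty$, and the second holds otherwise.

The function $H(p)=1-(1-p)^M$ is increasing and concave on $[0,1]$, with $H(0)=0$. Hence $H(p)\le Mp$, and $p\le Cp'$ with $C\ge1$ implies $H(p)\le CH(p')$. Inserting (8) into (5) gives
$$\pi_s^G(y)\le M_0e^{-s(\beta+1)}+e^{s(\delta+\epsilon)}\pi_s^N(\Delta+\epsilon).$$
By Lemma 2, the left side is at least $e^{-s\beta-o(s)}$. Therefore, almost surely,
$$\liminf_{s} s^{-1}\log\pi^N_s(\Delta+\epsilon)\ge-(\beta+\delta+\epsilon).$$
Applying Lemma 3 and letting $\epsilon\to0$ proves (7).

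**Step 3: Choosing $G$.** Take $G,D,d,\delta$ from Lemma 4 and $h$ from Lemma 5, and let $X\sim G$. Both $X$ and $Z$ are symmetric, and $|X|$ is stochastically smaller than $|Z|$. Thus
$$\Lambda_N(u)=\ell(u)+Eh(uZ)\ge\ell(u)+Eh(uX)=\Lambda_G(u)+D(u)\ge\Lambda_G(u)+ud-\delta.$$
So (6) holds. By Lemma 4(iii), the denominator in (7) equals $J(\Delta)$. Summing over the arms finishes the proof. ∎

### A.2 Proof of Theorem 2

We verify the three conditions of Lemma 6. Condition (i) holds because the plain branch has probability at least $1/2$ and $B_{s,1}$ is conditionally symmetric.

**Step 1: The optimal arm.** Let $y\sim N(0,1/s)$ be independent of the Gaussian residuals. Put $\lambda=a+b$ and
$$\mathcal C=\Big\{b\Big(n(y-z_2)-\sum_i|e_i|\Big)\ge0\Big\}.$$
Using the exponential branch, Lemma 7 gives
$$E[1_{\mathcal C}/\pi_s(y)]\le4s^2(s+3)\exp(5\lambda\sqrt s+6\lambda^2).$$

On $\mathcal C^c$ we have $b>0$ and $z_2+n^{-1}\sum_i|e_i|>y$. The shift branch then gives $\zeta_s>y$ whenever some resample has $w_{ij}e_i=|e_i|$ for all $i$. Each resample does so with probability at least $2^{-s}$.

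- If $q<2$, there are $2^s$ resamples, so the branch succeeds with probability at least $1/2$.
- If $q\ge2$ and $y<z_2$, it succeeds with probability at least $1/2$, by symmetry.
- If $q\ge2$ and $y\ge z_2$, it succeeds with probability at least $2^{-s}$. Here $z_2>1.2$, so $P(y\ge z_2)\le e^{-0.72s}\le2^{-s}$.

Hence $E[1_{\mathcal C^c}/\pi_s(y)]\le12s^2$. Since $\lambda\le q\le1+\log_2s$, the expectation $E[1/\pi_s(y)]$ is finite and at most $e^{o(s)}$. This gives condition (ii).

**Step 2: A suboptimal arm.** Fix a target $q=q_j<\Delta_k$ and $\epsilon>0$ with $q+\epsilon<\Delta_k$. Let $S$ consist of the odd multiples of $2^j$. Write $L(u)=\sum_i\log\cosh(ue_i)$. By Lemma 8, outside events with summable probabilities,
$$\sum_i|e_i|\le n(m+\epsilon),\qquad L(u)\le n(\ell(u)+u\epsilon)\quad\text{for }u\in\{a,q\}.$$
For $s\in S$, we then bound the probability of $\zeta_s>q+\epsilon$ in each branch.

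- In the shift branch it is zero, since $\zeta_s\le z_2+m+\epsilon=q+\epsilon$.
- In the plain branch it is at most $e^{L(q)-nq(q+\epsilon)}\le e^{-nq^2/2}\le e^{-nJ(q)}$.
- In the exponential branch, the bound $P(\mathcal E>x)\le e^{-x}$ shows that it is at most
$$e^{L(a)-na(q+\epsilon-z_1)}\le e^{-n(a(q-z_1)-\ell(a))}=e^{-nJ(q)}.$$

Thus condition (iii) holds with $x=q+\epsilon$ and $\beta=J(q)$.

**Step 3: The regret.** Lemma 6 gives $E[T_{k,T}]\le\log T/J(q)+O(1)$. In particular, the policy is uniformly good. Letting $q\uparrow\Delta_k$ and using Theorem 1 proves (4).

For the last claim, take $\Delta_0$ from Lemma 4(iv). The restricted targets never use $M_s>1$. Every gap has such a target below it, and every gap outside $(\Delta_0,2]$ is an increasing limit of them. So the same argument applies. ∎

### A.3 Proof of Theorem 3

**Step 1: A lower bound from the tail of the aid.** Suppose that the policy is uniformly good and that, for some $v>0$,
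$$\liminf_s s^{-1}\log P(\xi_s>z)\ge-z^2/(2v)\qquad\text{for all }z>0. \tag{9}$$
Let $\Lambda_0\le\Lambda_N$ be smooth, even and convex, with $\Lambda_0(0)=0$. Let $u>0$ maximize $u\Delta_k-vu^2/2-\Lambda_0(u)$, and call the maximum $J_0$.

Put $x=\Lambda_0'(u)$. Then $\Delta_k=vu+x$ and $r_N(x)\le ux-\Lambda_0(u)$. By Lemma 9, almost surely,
$$\begin{aligned}\pi_s^N(\Delta_k+\epsilon)&\ge P(\xi_s>vu+2\epsilon)\,p_s^N(x-\epsilon)\\&\ge\exp\Big(-s\Big[\frac{(vu+2\epsilon)^2}{2v}+ux-\Lambda_0(u)\Big]-o(s)\Big).\end{aligned}$$
The bracket tends to $J_0$ as $\epsilon\to0$. Lemma 3 gives $\liminf E[T_{k,T}]/\log T\ge1/J_0$.

**Step 2: Part (a).** At $s=1$ the only residual is zero, so the index is $Y_1+\xi_1$. Let $F(y)=P(\xi_1>y)$, and consider the bandit with $\mu_1=1$ and $\mu_2=1/2$. The event $Y_{1,1}\le-y$ implies $Q_{1,1}(0)\le F(y)$. By (10), $F(y)>0$. Lemma 1 with $\tau=0$ and $x=\lfloor1/(2F(y))\rfloor$ now gives
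$$\Phi(-y-1)\le \frac{R(1+x)}{cx}\le F(y)^{1-o(1)}\qquad(y\to\infty).$$
Hence $F(y)\ge\exp(-(1+o(1))y^2/2)$.

By (2), $P(\xi_s>z)=F(z\sqrt{n/3})$, so (9) holds with $v=3$. We also have $\Lambda_N\ge\ell$. This follows from Lemma 5 if $\kappa$ is finite everywhere, and from Step 0 otherwise. Apply Step 1 with $\Lambda_0=\ell$.

**Step 3: Part (b) for $v<3$.** Here $\xi_s$ is an $N(0,v/n)$ variable plus an independent symmetric term bounded by $2\sigma_a/\sqrt n$. Fix $\tau<\mu_2$. For a suitable constant $C$, the event
$$Y_{1,1}\le-\sqrt{(2v/3)\log T}-C$$
implies $Q_{1,1}(\tau)\le1/(2T)$. It has probability $T^{-v/3+o(1)}$. Apply Lemma 1 with $s=1$ and $x=T-1$.

**Step 4: Part (b) for $v\ge3$.** We check the conditions of Lemma 6. Condition (i) holds by symmetry.

Given $e$, the perturbation $\zeta_s$ is a Gaussian of variance $v/n\ge1/s$ plus an independent symmetric term. So $\pi_s(y)\ge\frac12\Phi(-\sqrt s\,y)$ for $y>0$. The Mills ratio bound $\phi(x)/\Phi(-x)\le1+x$ for $x\ge0$ gives condition (ii):
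$$A_s(\eta)\le2\int_0^\infty(1+x)e^{-\eta x/\sqrt s}\,dx=O(s).$$

For condition (iii), fix $0<q<q+\epsilon<\Delta_k$, and let $u>0$ attain $J_{\rho,v}(q)$. Chernoff's bound gives
$$\log\pi_s(q+\epsilon)\le-nu(q+\epsilon)+\sum_i\kappa(ue_i)+nvu^2/2+2\sigma_au\sqrt n.$$
Here $\kappa(x)=\rho^2x^2/2+\log\cosh(\sqrt{1-\rho^2}\,x)$, so
$$\Lambda_N(u)=\rho^2u^2/2+\ell\big(\sqrt{1-\rho^2}\,u\big).$$
By Lemma 8, $\sum_i\kappa(ue_i)\le n(\Lambda_N(u)+u\epsilon/2)$ outside events with summable probabilities. For large $s$ this yields $\pi_s(q+\epsilon)\le e^{-nJ_{\rho,v}(q)}$.

Lemma 6 and $q\uparrow\Delta_k$ give the upper bound. Since (9) holds, Step 1 with $\Lambda_0=\Lambda_N$ gives the matching lower bound. ∎

## B. Technical Lemmas

### B.1 Lemmas for the lower bounds

**Lemma 1 (An unlucky optimal arm).** *Consider a residual bootstrap policy on a two-armed Gaussian bandit with $\tau<\mu_2<\mu_1$. There is $c>0$ such that, for all integers $s,x\ge1$,*
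$$R(s+x)\ge c\,x\,P\big(Q_{1,s}(\tau)\le1/(2x)\big).$$
*Consequently, if the policy is uniformly good, then for all $\tau<\mu_1$ and $\beta>0$,*
$$P(Q_{1,s}(\tau)=0)=0\ \text{ for every }s,\qquad P\big(Q_{1,s}(\tau)\le e^{-s\beta}\big)\le e^{-s\beta+o(s)}. \tag{10}$$

*Proof.* Condition on all rewards, and put $W=\prod_{j\ge1}Q_{2,j}(\tau)$. If arm 1 never reaches $s$ pulls, then $T_{2,s+x}\ge x$. Otherwise, consider the first $t\ge2$ with $T_{1,t}=s$. With conditional probability at least $(1-Q_{1,s}(\tau))^xW$, arm 2 wins the next $x$ rounds, and again $T_{2,s+x}\ge x$.

Since $(1-1/(2x))^x\ge1/2$ and the arms have independent rewards, the inequality holds with $c=\Delta_2E[W]/2$.

It remains to show that $E[W]>0$. By Lemma 8, $\sum_j(1-Q_{2,j}(\tau))<\infty$ almost surely. So it suffices that all factors of $W$ are positive with positive probability.

Let $\omega_j$ be a median of $\xi_j$. By (1), $\omega_j\to0$. A resample has conditional mean zero, so it is nonnegative with positive conditional probability. Hence $Q_{2,j}(\tau)>0$ whenever $\bar Y_{2,j}+\omega_j>\tau$. This holds for all $j$ if
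$$Y_{2,1}>\sup_{j\ge1}\Big\{j(\tau-\omega_j)-\sum_{i=2}^jY_{2,i}\Big\}.$$
The supremum is almost surely finite and is independent of $Y_{2,1}$, so this event has positive probability.

For (10), choose any $\mu_2\in(\tau,\mu_1)$. Let $x\to\infty$ for the first claim, and take $x=\lfloor e^{s\beta}/2\rfloor$ for the second. ∎

**Lemma 2 (Change of measure).** *Let the policy be uniformly good, and let $G$ have mean zero and $\mathrm{KL}(G)<\infty$. For every $y>0$, almost surely,*
$$\liminf_s s^{-1}\log\pi_s^G(y)\ge-\big(y^2/2+\mathrm{KL}(G)\big).$$

*Proof.* Fix $\mu>\tau>y$ and $\beta>\beta'>\mathrm{KL}(G\|N(\mu,1))=\mu^2/2+\mathrm{KL}(G)$. Let $\mathcal L_s$ be the log likelihood ratio of $X_1,\dots,X_s$ for $G$ against $N(\mu,1)$. By (10), applied with $\mu_1=\mu$,
$$P_G\big(\pi_s(\tau-\bar X_s)\le e^{-s\beta},\ \mathcal L_s\le s\beta'\big)\le e^{s\beta'-s\beta+o(s)},$$
which is summable. Under $G$, the strong law gives $\mathcal L_s\le s\beta'$ and $\tau-\bar X_s>y$ for all large $s$. By Borel–Cantelli, $\pi_s^G(y)>e^{-s\beta}$ for all large $s$. Now let $\mu\downarrow y$ and $\beta\downarrow y^2/2+\mathrm{KL}(G)$ along a sequence. ∎

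**Lemma 3 (From tails to pulls).** *Let the policy be uniformly good. Suppose that $\liminf_s s^{-1}\log\pi^N_s(x)\ge-\beta$ almost surely, for some $x>\Delta_k$ and $\beta>0$. Then $\liminf E[T_{k,T}]/\log T\ge1/\beta$.*

*Proof.* Fix $\tau\in(\mu_1,\mu_k+x)$ and condition on all rewards. The following hold almost surely.

- $Q_{k,s}(\tau)>0$ for every $s$. This follows from (10), because Gaussian laws with different means are equivalent.
- $Q_{k,s}(\tau)\ge e^{-s\beta-o(s)}$, by the hypothesis and the strong law.
- There is $s_0$ with $Q_{j,s}(\tau)\le1/2$ for all arms $j$ and all $s\ge s_0$, by Lemma 8.

Consider a round after the initial pulls in which arm $k$ has $s$ rewards. With probability at least $2^{-K}Q_{k,s}(\tau)$, its index exceeds $\tau$ while every other arm with at least $s_0$ rewards has index at most $\tau$. The pulled arm is then either $k$ or an arm with fewer than $s_0$ rewards. The latter can happen at most $Ks_0$ times.

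Hence the conditional expected time of the $(s+1)$-th pull of arm $k$ is at most
$$K+2^K(Ks_0+1)\sum_{j\le s}Q_{k,j}(\tau)^{-1}\le e^{s\beta+o(s)}.$$
For $s=\lfloor(1-\epsilon)\log T/\beta\rfloor$, this is $o(T)$. Markov's inequality and bounded convergence give $P(T_{k,T}\le s)\to0$. ∎

**Lemma 4 (The least favorable residual law).** *Let $(a,b)$ attain (3) for some $\Delta>0$. Put $\lambda=a+b$ and $f=f_{a,b}$. Let $X$ have the law $G$ with density $g\propto e^{-f}\phi$, and define*
$$D(u)=\ell(u)-E\log\cosh(uX),\qquad d=\Delta-\lambda,\qquad\delta=ad-D(a).$$

*(i) $|X|$ is stochastically smaller than $|Z|$. Also $a>0$ and $0<d<\Delta$.*

*(ii) $D(u)\ge ud-\delta$ for all $u\ge0$. In particular, $\delta\ge0$.*

*(iii) $\lambda^2/2+\mathrm{KL}(G)+\delta=J(\Delta)$.*

*(iv) There is $\Delta_0\in(0,2)$ such that $b=0$ whenever $\Delta\le\Delta_0$.*

*Proof.* (i) Since $J(\Delta)>0$, we have $\lambda>0$, so $g/\phi$ is strictly decreasing in $|x|$. This gives the stochastic order, and
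$$D'(\infty):=\lim_{u\to\infty}D'(u)=E|Z|-E|X|>0.$$
At the maximizer, $\partial_a\Gamma=D'(a)$ and $\partial_b\Gamma=D'(\infty)$. The first-order conditions are therefore
$$d\le D'(a),\ \text{with equality if }a>0;\qquad d\le D'(\infty),\ \text{with equality if }b>0. \tag{11}$$
If $a=0$, then $b>0$ and $d=D'(\infty)>0=D'(0)$, which contradicts (11). So $a>0$ and $d=D'(a)$. This is positive because $x\tanh(ax)$ is strictly increasing in $|x|$.

(ii) There is $x_0>0$ such that $\phi-g$ is negative on $[0,x_0)$ and positive on $(x_0,\infty)$. We have
$$\cosh^2(ux_0)\,D''(u)=2\int_0^\infty x^2\,\frac{\cosh^2(ux_0)}{\cosh^2(ux)}\,(\phi-g)(x)\,dx.$$
The fraction increases in $u$ when $x<x_0$ and decreases when $x>x_0$. So the right side is strictly decreasing in $u$. Thus $D'$ first increases strictly and afterwards, possibly, decreases strictly.

On the decreasing part, $D'>D'(\infty)\ge d$. Hence $a$ lies in the increasing part, and $D'\le d$ on $[0,a]$ while $D'\ge d$ on $[a,\infty)$. So $D(u)-ud$ is minimized at $u=a$, where it equals $-\delta$.

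(iii) By (11), $Ef(Z)-Ef(X)=D(a)+bD'(\infty)=D(a)+bd$. Therefore
$$\mathrm{KL}(G)=-Ef(X)-\log Ee^{-f(Z)}=D(a)+bd-\Gamma(a,b).$$
Adding $\lambda^2/2+\delta$ gives $\lambda^2/2+\lambda d-\Gamma(a,b)=J(\Delta)$.

(iv) Suppose that $b>0$ along a sequence $\Delta\to0$. Then $a,b\to0$ by (i). By (11), $D'(a)=D'(\infty)$, which says that
$$\mathrm{Cov}\Big(|Z|-Z\tanh(aZ),\ \frac{1-e^{-f(Z)}}{a^2/2+b}\Big)=0.$$
The two arguments are dominated by $|Z|$ and $Z^2+|Z|$. Along a subsequence they converge to $|Z|$ and $\theta Z^2+(1-\theta)|Z|$, for some $\theta\in[0,1]$. These limits have positive covariance, a contradiction. ∎

**Lemma 5 (Rademacher weights are extremal).** *If $\kappa$ is finite everywhere, then*
$$h(x)=\tfrac12\big(\kappa(x)+\kappa(-x)\big)-\log\cosh x$$
*is nonnegative and nondecreasing in $|x|$.*

*Proof.* Let $\alpha_j=E(w-w')^{2j}$ for independent weights $w,w'$. Then
$$e^{\kappa(x)+\kappa(-x)}=\sum_{j\ge0}\alpha_jx^{2j}/(2j)!.$$
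We have $\alpha_0=1$, $\alpha_1=2$ and $\alpha_2=2Ew^4+6\ge8$. By Cauchy–Schwarz, $\alpha_{j+1}/\alpha_j$ is nondecreasing, so it is at least $4$ for $j\ge1$.

For Rademacher weights, the corresponding moments are $\alpha^0_0=1$ and $\alpha_j^0=2\cdot4^{j-1}$ for $j\ge1$. Hence $\alpha_j/\alpha_j^0$ is nondecreasing in $j$ and starts at $1$.

We conclude by the ratio argument of Biernacki & Krzyż (1955). The number $e^{2h(x)}$ is the mean of $\alpha_j/\alpha_j^0$ under the law on $j$ proportional to $\alpha_j^0x^{2j}/(2j)!$. These laws increase with $|x|$ in the likelihood ratio order. ∎

### B.2 Lemmas for the upper bounds

In this subsection, $e$ is the residual vector of $s$ standard Gaussians, and $y\sim N(0,1/s)$ is independent of $e$.

**Lemma 6 (Stopping along a progression).** *Suppose that a residual bootstrap policy satisfies the following conditions.*

*(i) $P(\zeta_s\ge0\mid e)\ge1/4$ for all $s$.*

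*(ii) For every $\eta>0$, the quantity $A_s(\eta)=E[1\{y>0\}e^{-\eta y}/\pi_s(y)]$ is finite for all $s$ and is at most $e^{o(s)}$.*

*(iii) $\sum_{s\in S}P(\pi_s(x)>e^{-s\beta})<\infty$ for some $x<\Delta_k$, some $\beta>0$ and some infinite arithmetic progression $S$.*

*Then $E[T_{k,T}]\le\log T/\beta+O(1)$.*

*Proof.* Fix $\eta>0$ with $\tau:=\mu_1-2\eta>\mu_k+x$.

**Step 1: Rounds in which all indices are at most $\tau$.** Take $y=\mu_1-\bar Y_{1,s}$, so that $Q:=Q_{1,s}(\tau)=\pi_s(y-2\eta)$.

If $y\le\eta$, then $Q\ge1/4$ and so $1/Q-1\le4(1-Q)$. The expectations of $1-Q$ are summable by Lemma 8. If $y>\eta$, then $Q\ge\pi_s(y-\eta)$, and shifting $y$ by $\eta$ in the Gaussian integral gives
$$E[1\{y>\eta\}/Q]\le e^{-s\eta^2/2}A_s(\eta).$$
Hence $C_1:=\sum_sE[1/Q_{1,s}(\tau)-1]<\infty$.

Consider a round in which arm 1 has $s$ rewards. Given the past, the probability that all indices are at most $\tau$ is $1/Q-1$ times the probability that only the index of arm 1 exceeds $\tau$. The latter event forces a pull of arm 1, so it occurs at most once for each $s$. The expected number of rounds with all indices at most $\tau$ is therefore at most $C_1$.

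**Step 2: Counting pulls.** We have $Q_{k,s}(\tau)\le\pi_s(x)$ unless $\bar Y_{k,s}>\tau-x$. By condition (iii) and the Gaussian tail bound,
$$C_2:=\sum_{s\in S}P\big(Q_{k,s}(\tau)>e^{-s\beta}\big)<\infty.$$
Let $s_1=\lceil\log T/\beta\rceil$. Let $V$ count the pulls of arm $k$, up to time $T$, made when its sample size $s$ lies in $S\cap[s_1,\infty)$. Each such pull is of one of three kinds:

- all indices are at most $\tau$;
- $Q_{k,s}(\tau)>e^{-s\beta}$;
- the index of arm $k$ exceeds $\tau$ although $Q_{k,s}(\tau)\le1/T$.

Hence $E[V]\le C_1+C_2+1$. If $S$ has step $p$, then $T_{k,T}\le s_1+\min S+p(V+1)$. ∎

**Lemma 7 (The exponential branch).** *With the parameters of Algorithm 1, let*
$$U=P\big(z_1+\mathcal E/(na)+B_{s,1}>y\mid e,y\big).$$
*Let $\lambda$ and $\mathcal C$ be as in Appendix A.2. Then $E[1_{\mathcal C}/U]\le(s+3)\exp(5\lambda\sqrt s+6\lambda^2)$.*

*Proof.* Write $f=f_{a,b}$ and $L(u)=\sum_i\log\cosh(ue_i)$, and let $\|e\|$ be the Euclidean norm.

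**Step 1: Tilting the signs.** Condition on $e$ and $y$. Put $V=nB_{s,1}$ and $\nu=n(y-z_1)$, so that $U=Ee^{-a(\nu-V)_+}$.

Let $u$ maximize $u\nu-L(u)$ over $[0,a]$, and set $\varphi(x)=ux-ax_+$. This function is $a$-Lipschitz. The optimality condition gives $\varphi(\nu-L'(u))=0$, whether $u$ is $0$, $a$ or an interior point.

Under the law tilted by $e^{uV}$, the variable $V$ has mean $L'(u)$ and variance $L''(u)\le\|e\|^2$. By Jensen's inequality,
$$U=e^{L(u)-u\nu}\,E_ue^{\varphi(\nu-V)}\ge\exp\big(L(u)-u\nu-a\|e\|\big).$$

If $u>0$, then $\nu>0$. Since $L'\le\sum_i|e_i|\le n\|e\|$, rounding $u$ up to a multiple of $a/n$ lowers $u\nu-L(u)$ by at most $a\|e\|$. Hence
$$\frac1U\le e^{2a\|e\|}\sum_{\theta\in\{0,1/n,\dots,1\}}\exp\big(\theta a\nu-L(\theta a)\big).$$

**Step 2: Using the event $\mathcal C$.** For $\theta\in[0,1]$, define
$$\psi(\theta)=\theta^2\lambda^2/2+\log Ee^{-f(\theta Z)}.$$
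The definitions of $z_1$ and $z_2$ give
$$az_1+bz_2=\lambda q-J(q)-Ef(Z)=\psi(1).$$
On $\mathcal C$, we may add the nonnegative quantity $\theta b\big(n(y-z_2)-\sum_i|e_i|\big)$ to each exponent. This gives
$$\frac{1_{\mathcal C}}U\le\sum_\theta\exp\Big(n\theta(\lambda y-\psi(1))+2a\|e\|-\sum_if(\theta e_i)\Big). \tag{12}$$

Let $E_\theta$ denote expectation under the density proportional to $e^{-f(\theta x)}\phi(x)$. The tilt is nonincreasing in $|x|$, so $E_\theta Z^2\le1$. Differentiating twice and dropping a variance term,
$$\psi''(\theta)\ge\lambda^2-a^2E_\theta\big[Z^2\cosh^{-2}(\theta aZ)\big]\ge0.$$
Since $\psi(0)=0$, it follows that $\psi(\theta)\le\theta\psi(1)$. Also $\psi(1)\ge-Ef(Z)\ge-\lambda$.

**Step 3: Taking expectations.** The norm of $e$ is independent of its direction (for $s=1$, $e=0$). For a fixed direction, $e^{2a\|e\|}$ is nondecreasing in the norm and $e^{-\sum_if(\theta e_i)}$ is nonincreasing. So the expectation of their product is at most the product of their expectations. By (F3),
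$$Ee^{2a\|e\|}\le e^{2\lambda\sqrt s+2\lambda^2}.$$

Write $e_i=X_i-\bar X_s$ with $X_i$ standard Gaussian. The function $f$ is $\lambda$-Lipschitz and $\bar X_s$ is independent of $e$. Therefore
$$\big(Ee^{-f(\theta Z)}\big)^s\ge Ee^{-\sum_if(\theta e_i)}\;Ee^{-\lambda s|\bar X_s|}\ge e^{-\lambda\sqrt s}\,Ee^{-\sum_if(\theta e_i)}.$$

Finally, $Ee^{n\theta\lambda y}=e^{n^2\theta^2\lambda^2/(2s)}$ and $n^2/s\le s+8$. So the expectation of each term in (12) has logarithm at most
$$s\psi(\theta)-n\theta\psi(1)+3\lambda\sqrt s+6\lambda^2\le2\lambda+3\lambda\sqrt s+6\lambda^2.$$
There are $s+3$ terms, which proves the lemma. ∎

## C. Supporting Lemmas

We use three published results.

**(F1)** (Hsu & Robbins, 1947.) If $X_i$ are i.i.d. with mean zero and finite variance, then $\sum_sP(|\bar X_s|>\epsilon)<\infty$ for every $\epsilon>0$.

**(F2)** (Gärtner–Ellis; Dembo & Zeitouni, 1998, Theorem 2.3.6.) Suppose that real random variables $V_n$ satisfy $n^{-1}\log Ee^{nuV_n}\to\Lambda(u)$ for all $u\in\mathbb R$, with $\Lambda$ finite and differentiable. Then, for every open set $O$ and every $x\in O$,
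$$\liminf_n n^{-1}\log P(V_n\in O)\ge-\sup_{u\in\mathbb R}\{ux-\Lambda(u)\}.$$

**(F3)** (Boucheron et al., 2013, Theorem 5.5.) If $V$ is a 1-Lipschitz function of a standard Gaussian vector, then $Ee^{uV}\le e^{uEV+u^2/2}$ for all $u$.

**Lemma 8 (Summable deviations).** *For rewards from $N(\mu,1)$ and every $\epsilon>0$,*
$$\sum_sP\big(|\bar Y_s+\zeta_s-\mu|>\epsilon\big)<\infty.$$
*If $g\ge0$ is Lipschitz or $g(x)=x^2$, then also $\sum_sP\big(\sum_ig(e_i)>n(Eg(Z)+\epsilon)\big)<\infty$.*

*Proof.* Put $X_i=Y_i-\mu$. Then $nB_{s,1}=\sum_iw_{i1}X_i-\bar X_s\sum_iw_{i1}$. Apply (F1) to $w_{i1}X_i$, to $w_{i1}$ and to $X_i$. Condition (1) and a union bound over $M_0$ resamples give the first claim.

For the second claim, apply (F1) to $g(X_i)-Eg(Z)$. Then use $|g(e_i)-g(X_i)|\le C|\bar X_s|$ in the Lipschitz case, and $\sum_ie_i^2\le\sum_iX_i^2$ in the quadratic case. ∎

**Lemma 9 (Large deviations of a resample).** *Let $G$ be symmetric, with a positive density and a finite mean. For every weight law, every $x\in\mathbb R$ and every $\epsilon>0$, almost surely,*
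$$\limsup_s s^{-1}\log p_s^G(x)\le-r_G(x)\le\liminf_s s^{-1}\log p_s^G(x-\epsilon).$$

*Proof.* **Upper bound.** Take $u>0$ with $\Lambda_G(u)<\infty$. If there is none, then $r_G\equiv0$ and the bound is trivial. Otherwise $\kappa$ is finite and continuous. For $\theta\in(0,1)$, convexity gives
$$\kappa(\theta ue_i)\le\theta\kappa(uX_i)+(1-\theta)\,\kappa\big(-\theta u\bar X_s/(1-\theta)\big).$$
By Chernoff's bound and the strong law, the limit superior is at most $-\theta(ux-\Lambda_G(u))$. Let $\theta\to1$ and optimize over a countable set of $u$.

**Lower bound.** We may assume that $r_G(x)<\infty$. We truncate the weights, as in the usual proof of Cramér's theorem. For a large integer $H$, let
$$\kappa_H(z)=\log E\big[e^{zw}1\{|w|\le H\}\big],\qquad\Lambda^H(u)=E\kappa_H(uX).$$
The function $\kappa_H$ is smooth and $H$-Lipschitz. Hence $\Lambda^H$ is finite, even, convex and differentiable. Also, almost surely, $n^{-1}\sum_i\kappa_H(ue_i)\to\Lambda^H(u)$ for all $u$.

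Condition on all $s$ weights lying in $[-H,H]$, an event of probability $e^{s\Lambda^H(0)}$. Apply (F2) with $\Lambda=\Lambda^H-\Lambda^H(0)$, the set $O=(x-\epsilon,\infty)$ and the point $\max(x-\epsilon/2,0)$. This gives
$$\liminf_s s^{-1}\log p_s^G(x-\epsilon)\ge-\sup_{u\ge0}g_H(u),\qquad g_H(u):=u(x-\epsilon/2)-\Lambda^H(u).$$

As $H\to\infty$, monotone convergence shows that $g_H(u)$ decreases to a limit that is at most $r_G(x)-u\epsilon/2$. So there is $u_0$ with $g_H(u_0)<0\le g_H(0)$ for all large $H$. By concavity, the supremum is then attained in $[0,u_0]$.

For any $\eta>0$, the compact sets $\{u\in[0,u_0]:g_H(u)\ge r_G(x)+\eta\}$ decrease to the empty set, so one of them is empty. Hence $\lim_H\sup_{u\ge0}g_H(u)\le r_G(x)$. ∎
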